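\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{The probability of achieving consensus over the circle:\\ a Gaussian law for nearest-neighbor rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus over the unit circle for $N$ agents that start from independent uniform points and communicate, with equal weights, with their two neighbors on a ring. Gradient methods may then converge to a twisted state, in which the agents wind $q$ times around the circle. We prove that this happens with probability
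$(2\pi\sigma^2N)^{-1/2}\exp(-q^2/(2\sigma^2N))+O(N^{-2/3})$,
uniformly in $|q|<N/4$, where $\sigma>0$ does not depend on $N$. The result holds for the Riemannian gradient flow, which is the Kuramoto model, and for the Riemannian gradient descent with the exponential retraction and any step size at most $1/16$. It proves the nearest-neighbor case of the Gaussian law conjectured by Wiley, Strogatz, and Girvan in 2006. In particular, the probability of consensus is asymptotic to $(2\pi\sigma^2N)^{-1/2}$. The main step is a volume inequality, derived from an $\ell^1$ cone condition, which limits how long neighboring agents can stay far apart. It implies that the final winding number is a sum of local functions of the initial state.
\end{abstract}

\section{Introduction}
Agents in a network reach consensus by repeatedly moving toward their neighbors. When their states lie on a compact submanifold $\Mcal$, this amounts to minimizing a disagreement function over a nonconvex set, and the outcome depends on where the agents start. For $N$ agents on a ring with equal weights, the problem is
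\begin{equation}\label{prob}
\min_{\bx}\ \varphi(\bx):=\frac12\sum_{i\in\Z_N}\|x_{i+1}-x_i\|^2,
\qquad \text{s.t. } x_i\in\Mcal,\ i\in\Z_N .
\end{equation}
We take $\Mcal$ to be the unit circle and write $x_i=(\cos\theta_i,\sin\theta_i)$. The Riemannian gradient descent (RGD) with the exponential retraction and step size $\alpha>0$ is
\begin{equation}\label{rgd}
\theta_i(s+\alpha)=\theta_i(s)+\alpha\big[\sin(\theta_{i+1}(s)-\theta_i(s))+\sin(\theta_{i-1}(s)-\theta_i(s))\big].
\end{equation}
Its limit as $\alpha\to0$ is the gradient flow, or Kuramoto model,
\begin{equation}\label{flow}
\dot\theta_i=\sin(\theta_{i+1}-\theta_i)+\sin(\theta_{i-1}-\theta_i),
\end{equation}
to which we assign the value $\alpha=0$. These are basic models of clock synchronization, heading alignment, and power networks \cite{DB,SS}.

A state with $\theta_{i+1}-\theta_i\equiv 2\pi q/N$ for all $i$ is called \emph{$q$-twisted}. It is a local minimizer of \eqref{prob} when $|q|<N/4$, and $q=0$ is consensus. Let $p_N^\alpha(q)$ be the probability of converging to a $q$-twisted state from independent uniform initial points, that is, the normalized volume of its basin of attraction. This paper determines $p_N^\alpha(q)$ for large $N$.

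\subsection{Literature review}
The behavior of gradient methods near consensus is well understood. Local linear convergence was proved for the Stiefel manifold in \cite{CGHS}. Hu, Zhang, and Deng \cite{HZD} proved it for every compact submanifold by means of proximal smoothness, and Hu and Deng \cite{HD} removed the need for several communication rounds per iteration. The experiments in \cite{HZD} include the ring and use random initial points. Such points lie outside the scope of the local theorems, whose neighborhoods have volume exponentially small in $N$.

For spheres of dimension at least two, consensus is reached from almost every initial state on every connected graph \cite{MTG}; see \cite{TS} for a discrete-time result. If $\Mcal$ is not simply connected, long rings have other stable states \cite{Mar}. The global question is then how likely consensus is, and the circle is the first case.

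Wiley, Strogatz, and Girvan \cite{WSG} raised this question for rings of Kuramoto oscillators. Their simulations led them to conjecture that the basin volumes are Gaussian in $q$, with variance proportional to $N$. Delabays, Tyloo, and Jacquod \cite{DTJ} reported an exponential law in $|q|$ instead. Zhang and Strogatz \cite{ZS} gave further numerical support for the Gaussian law and explained why measurements near an attractor miss most of its basin.

The closest work to ours is by Groisman, De Vita, Fern\'andez Bonder, and Zhang \cite{GDFZ}. They use the fact that an edge whose phase difference enters $[-\pi/2,\pi/2]$ remains there. They argue that the winding number freezes before long-range correlations develop, so that a central limit theorem should apply. The freezing and decorrelation in that argument rest on numerical evidence and approximations. We follow this plan and prove the estimates it needs. To our knowledge, the Gaussian law has not previously been proved for \eqref{flow}.

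\subsection{Contribution}
The winding number changes many times early in a typical trajectory. One must show that the trajectory does not linger near any of exponentially many saddles, some of them degenerate, and the estimate must be uniform in $N$. We do so for problem \eqref{prob} on the circle, with independent uniform initial points and $0\le\alpha\le1/16$. Table~\ref{tab} compares our result with earlier ones.

\begin{itemize}
\item We prove in Theorems~\ref{thm:main} and \ref{thm:flow} that, for some $\sigma_\alpha>0$,
\[
p_N^\alpha(q)=\frac{1}{\sqrt{2\pi\sigma_\alpha^2N}}\exp\Big(-\frac{q^2}{2\sigma_\alpha^2N}\Big)+O(N^{-2/3})
\]
uniformly in $|q|<N/4$. This local limit theorem gives the volume of individual basins, including that of consensus. We also prove a Gaussian upper bound on the tails over the whole range of $q$.

\item We show that the winding number is frozen after time $O(\log^{10}N)$ with probability at least $1-N^{-2}$. For RGD, Theorem~\ref{thm:local} shows more: the contribution of an edge is determined by the initial values within a random distance that has a stretched exponential tail.

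\item Our main tool is the volume inequality for RGD in Theorem~\ref{thm:volume}. We parametrize trajectories by the values that the edges take on first entering $[-\pi/2,\pi/2]$ modulo $2\pi$. A cone condition makes this parametrization injective and bounds its Jacobian from below. No classification of saddles is needed.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Results on the basin of consensus.}\label{tab}
\vspace{1mm}
\begin{tabular}{|l|l|l|l|}
\hline
 & Manifold, network & Conclusion & Status\\ \hline
\cite{HZD,HD} & compact submanifold, connected graph & contains a neighborhood & proved\\ \hline
\cite{MTG} & sphere of dimension $\ge2$, connected graph & full measure & proved\\ \hline
\cite{WSG,ZS,GDFZ} & circle, ring & Gaussian law & numerical, heuristic\\ \hline
This work & circle, nearest-neighbor ring & local Gaussian law & proved\\ \hline
\end{tabular}
\end{table}

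\subsection{Notation}
We write $\Z_n=\Z/n\Z$, $d(i,j)$ for the cyclic distance, $a\wedge b=\min\{a,b\}$, and $(\Delta u)_i=u_{i+1}-2u_i+u_{i-1}$. The letters $C,c,C_1,\dots$ denote positive absolute constants, and $C,c$ may change from line to line. In particular, they do not depend on $\alpha$ or $N$.

Until Section~\ref{sec:flow} we assume $0<\alpha\le1/16$. A \emph{time} is a nonnegative multiple of $\alpha$, and $u^+(s)=u(s+\alpha)$. For times $a\le b$, the symbol $\int_a^b u$ stands for $\alpha\sum_{a\le s<b}u(s)$.

\section{Preliminary}
\subsection{Edge variables and the winding number}
Let $\eta_i(0)\in(-\pi,\pi]$ represent $\theta_{i+1}(0)-\theta_i(0)$. We follow these differences as real numbers, so that \eqref{rgd} becomes
\begin{equation}\label{edge}
\eta_i^+=\eta_i+\alpha(\Delta f)_i,\qquad f_i:=\sin\eta_i .
\end{equation}
Each step changes $\eta_i$ by at most $4\alpha$. We also set
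\[
h_i:=\cos\eta_i,\qquad e_i:=1-h_i,\qquad g_i:=(f_{i+1}-f_i)^2+(f_{i-1}-f_i)^2 .
\]
The recursion \eqref{edge} makes sense for every sequence indexed by $\Z$. A solution on $\Z_n$ means an $n$-periodic solution, with no constraint on the sum of its entries.

Edge $i$ is \emph{short} if $\eta_i$ belongs to one of the intervals $I_m:=2\pi m+[-\pi/2,\pi/2]$, and \emph{long} otherwise. Let $\tau_i\le\infty$ be the first time at which it is short.

\begin{lemma}\label{lem:basic}
Solutions of \eqref{edge} have the following properties.
\begin{itemize}
\item[(i)] If $\eta_i\in I_m$, then $\eta_i^+\in I_m$.
\item[(ii)] If two solutions have initial values in $(-\pi,\pi]$ that agree for $|j-i|\le\ell$, then $|\eta_i(s)-\eta_i'(s)|\le2\pi\exp(8s-\ell)$.
\item[(iii)] $e_i^+-e_i\le\frac\alpha2(\Delta f^2)_i-\frac\alpha4 g_i$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $z\mapsto z-2\alpha\sin z$ is increasing. For $\eta_i\in I_0$ we therefore have $\eta_i^+\le\eta_i-2\alpha\sin\eta_i+2\alpha\le\pi/2$. The lower bound is symmetric, and (i) follows by periodicity.

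In one step, $\sup_j\exp(-|j-i|)|\eta_j-\eta_j'|$ grows by a factor of at most $1+\alpha(2+2\exp(1))\le\exp(8\alpha)$. This gives (ii).

For (iii), Taylor's formula gives $e_i^+-e_i\le\alpha f_i(\Delta f)_i+\frac{\alpha^2}{2}(\Delta f)_i^2$. Now use $2f_i(\Delta f)_i=(\Delta f^2)_i-g_i$ and $(\Delta f)_i^2\le2g_i$.
\end{proof}

If $\tau_i<\infty$, define $m_i\in\{-1,0,1\}$ by $\eta_i(\tau_i)\in I_{m_i}$. Otherwise put $m_i=0$. An edge that is initially short has $m_i=0$. For the ring of $N$ agents, let
\begin{equation}\label{Q}
Y_i:=\frac{\eta_i(0)}{2\pi}-m_i,\qquad Q:=\sum_{i\in\Z_N}Y_i\in\Z .
\end{equation}

\begin{lemma}\label{lem:basin}
Let $|q|<N/4$. The iteration \eqref{rgd} converges to a $q$-twisted state if and only if all $\tau_i$ are finite and $Q=q$.
\end{lemma}
\begin{proof}
Suppose that all $\tau_i$ are finite. Since $\sum_i\eta_i$ is conserved, the numbers $\eta_i-2\pi m_i$ eventually lie in $I_0$ and have sum $2\pi Q$. Summing Lemma~\ref{lem:basic}(iii) over edges and times shows that $g_i\to0$. Every limit point thus has equal sines, and so $\eta_i-2\pi m_i\to2\pi Q/N\in I_0$. The real sum $\sum_i\theta_i$ is also conserved, so $\theta$ converges to a $Q$-twisted state.

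Conversely, convergence to a $q$-twisted state with $|q|<N/4$ makes every edge short. The first part then gives $Q=q$.
\end{proof}

\subsection{Probabilistic inequalities}
We use two published results. The first is due to Marton.

\begin{proposition}[{\cite[Theorem 8.6]{BLM}}, applied to $\pm F$]\label{prop:conc}
Let $X$ have finitely many independent coordinates. Suppose that $F$ is bounded and measurable and that
$|F(y)-F(x)|\le\sum_jb_j(x)\one\{x_j\ne y_j\}$
for all $x,y$, with measurable $b_j\ge0$. Then
\[
\Prob(|F(X)-\E F(X)|\ge a)\le2\exp\Big(-\frac{a^2}{2\sum_j\E b_j(X)^2}\Big).
\]
\end{proposition}

A \emph{dependency graph} for a family of random variables is a graph on the index set such that two disjoint subfamilies with no edge between them are independent.

\begin{proposition}[{\cite[Theorem 2.7]{CS}}]\label{prop:BE}
Let $X_1,\dots,X_N$ be centered, with $|X_i|\le a$, $\Var(\sum_iX_i)=1$, and a dependency graph of maximal degree $D\ge1$. Then the distribution function of $\sum_iX_i$ differs from the standard normal one by at most $CD^{10}Na^3$.
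\end{proposition}

\section{Volume expansion along long edges by a cone condition}
A long edge enters the Hessian of $\varphi$ with the negative weight $h_i$. We first show that $|h_i|$ is bounded away from zero on average over time. We then show that all long edges expand volume simultaneously, at rates comparable to $|h_i|$.

\subsection{Time averages}
The first lemma is a lattice version of the dissipation bound for extended gradient systems in \cite{GS}.

\begin{lemma}\label{lem:diss}
Every solution satisfies $\int_0^ug_i\le36\sqrt{1+u}$ for every edge $i$ and time $u$.
\end{lemma}
\begin{proof}
Let $a=\sqrt{1+u}$ and $\psi_j=\exp(-|j-i|/a)$ for $j\in\Z$. Then $\Delta\psi\le2\psi/a^2$ and $\sum_j\psi_j\le3a$. Multiplying Lemma~\ref{lem:basic}(iii) by $\psi$ and summing by parts, we obtain
\[
\frac14\int_0^ug_i\le\sum_j\psi_je_j(0)+\frac12\int_0^u\sum_j(\Delta\psi)_jf_j^2\le\Big(2+\frac u{a^2}\Big)\sum_j\psi_j\le9a. \qedhere
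\]
\end{proof}

Fix $b=1/200$ and $\kappa=b^2/4$. For a solution on $\Z_n$, define
\begin{equation}\label{D}
D_i:=\max_{0\le u\le n}\Big(\kappa u-\int_0^uh_i^2\Big)\ge0,
\end{equation}
where $u$ ranges over times.

\begin{lemma}\label{lem:nondeg}
Let $n\ge3$, and let the initial values on $\Z_n$ be independent. Suppose that each $\eta_j(0)$ either is uniform or satisfies $\E e_j(0)\le1/2$. Then $\Prob(D_i>x)\le C\exp(-c\sqrt x)$ for all $i$ and all $x\ge0$.
\end{lemma}
\begin{proof}
Let $s_1$ be the first time that is at least $1/50$. Then $s_1-\alpha<1/50$ and $s_1\le1/16$. By \eqref{edge},
\[
|\eta_j(s)-\eta_j(0)|\le4s,\qquad |\eta_j(s)-\eta_j(0)-s(\Delta f)_j(0)|\le8s(s-\alpha).
\]
If $\eta_j(0)$ is uniform, then $\E e_j(0)=1$ and $\E[f_j(0)(\Delta f)_j(0)]=-1$. Hence
\[
\E e_j(s_1)\le1-s_1+8s_1(s_1-\alpha)+8s_1^2\le1-b .
\]
For the other edges, $\E e_j(s_1)\le1/2+4s_1\le1-b$.

Put $w_j(u)=\frac12\int_{s_1}^{s_1+u}f_j^2$. Lemma~\ref{lem:basic}(iii) gives $e_j(s_1+u)\le e_j(s_1)+(\Delta w)_j(u)$. The inequality $(h_j-b)^2\ge0$ is equivalent to $\frac12f_j^2\le\frac12(1-b)^2+be_j$. Together they yield, entrywise,
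\[
w^+\le Kw+\alpha\Big(\frac{(1-b)^2}2+b\,e(s_1)\Big),\qquad K:=I+\alpha b\Delta .
\]
The matrix $K$ is stochastic, so iteration gives
\begin{equation}\label{wbound}
\frac{2w_i(u)}u\le(1-b)^2+2b\sum_jp_je_j(s_1),\qquad p_j:=\frac\alpha u\sum_{0\le k<u/\alpha}(K^k)_{ij}.
\end{equation}
The eigenvalues of $K$ are $1-4\alpha b\sin^2(\pi a/n)$, $a\in\Z_n$. Fourier expansion shows that $(K^k)_{ij}\le1/n+C(\alpha k)^{-1/2}$ for $k\ge1$. Thus $p$ is a probability vector with $\max_jp_j\le Cu^{-1/2}$ for $1\le u\le n$.

By Lemma~\ref{lem:basic}(ii), changing $\eta_k(0)$ changes $\sum_jp_je_j(s_1)$ by at most $C\sum_jp_j\exp(-d(j,k))$. The squares of these bounds have sum at most $C\sum_jp_j^2\le Cu^{-1/2}$. Proposition~\ref{prop:conc} therefore gives $\sum_jp_je_j(s_1)\le1-3b/4$, except with probability $2\exp(-c\sqrt u)$. On this event \eqref{wbound} gives $2w_i(u)/u\le1-b^2/2$, that is,
\begin{equation}\label{avg}
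\int_{s_1}^{s_1+u}h_i^2\ge2\kappa u .
\end{equation}

If $D_i>x\ge4$, there is a time $v\in[x,n]$ with $\int_0^vh_i^2<\kappa v$. Let $u$ be the first time that is at least $\lfloor v\rfloor-1$. Then $u\ge v/2$ and $s_1+u\le v$, so \eqref{avg} fails. A union bound over the integer $\lfloor v\rfloor$ completes the proof.
\end{proof}

\subsection{The volume inequality}
Both the difference of two solutions and a solution of the linearized recursion satisfy an equation of the following form.

\begin{lemma}\label{lem:cone}
Let $B\subset\Z_n$. Suppose that $a_i\in[-1,0]$ for $i\in B$ and $a_i\in[0,1]$ for $i\notin B$. If $\xi^+=\xi+\alpha\Delta(a\xi)$, with the product taken entrywise, then
\[
\sum_{i\in B}|\xi_i^+|-\sum_{i\notin B}|\xi_i^+|\ \ge\ \sum_{i\in B}|\xi_i|-\sum_{i\notin B}|\xi_i| .
\]
\end{lemma}
\begin{proof}
Let $z_i=|a_i\xi_i|$. We have $\xi_i^+=(1-2\alpha a_i)\xi_i+\alpha(a_{i-1}\xi_{i-1}+a_{i+1}\xi_{i+1})$. The triangle inequality gives $|\xi_i^+|\ge|\xi_i|-\alpha(\Delta z)_i$ for $i\in B$, and $-|\xi_i^+|\ge-|\xi_i|-\alpha(\Delta z)_i$ for $i\notin B$. The terms $(\Delta z)_i$ sum to zero.
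\end{proof}

The set of long edges shrinks over time, which could destroy this monotonicity. It survives if $\xi_i$ vanishes at the moment when edge $i$ becomes short. This dictates the coordinates in the next proof. Bounding the volume of lingering trajectories by an unstable Jacobian is a classical idea in hyperbolic dynamics \cite{BR}.

\begin{theorem}\label{thm:volume}
Let $n\ge3$, let $t>0$ be a time, and let $B\subset\Z_n$. Fix short initial values for the edges outside $B$. Then
\begin{equation}\label{volume}
\int_{(\pi/2,\,3\pi/2)^B}\exp\Big(\frac1{10}\sum_{i\in B}\int_0^{\tau_i\wedge t}\big(|h_i|-\tfrac\kappa2\big)\Big)\,d\eta_B(0)\le C^{|B|}.
\end{equation}
\end{theorem}
\begin{proof}
Fix times $t_i\in(0,t]$, $i\in B$. Let $\Omega$ be the part of the domain where $\tau_i\wedge t=t_i$ for all $i\in B$. For $s\le t$, define
\[
B(s):=\{i\in B:t_i>s\},\qquad \Phi_s(\eta_B(0)):=\big(\eta_i(t_i\wedge s)\big)_{i\in B}.
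\]
Each $\Phi_s$ is smooth, and $\Phi_0$ is the identity. On $\Omega$, the long edges at a time $s<t$ are exactly those in $B(s)$.

Suppose that, before time $s$, a sequence $\xi$ evolves as in Lemma~\ref{lem:cone}, with the set $B(s')$ at time $s'$. Suppose also that $\xi_i(0)=0$ for $i\notin B$, and that $\xi_i(t_i)=0$ whenever $t_i\le s$. Removing an edge from $B(s')$ then leaves the signed sum in that lemma unchanged, and therefore
\begin{equation}\label{cone}
\sum_{i\in B(s)}|\xi_i(s)|-\sum_{i\notin B(s)}|\xi_i(s)|\ge\|\xi(0)\|_1 .
\end{equation}

\emph{Injectivity.} Take two points of $\Omega$ with the same image under $\Phi_t$, and let $\xi$ be the difference of their solutions. Let $s<t$. For $i\in B(s)$, both values of $\eta_i(s)$ lie in $(\pi/2,3\pi/2)$. For $i\notin B(s)$, they lie in the same interval $I_m$ by Lemma~\ref{lem:basic}(i), because they were equal when the edge was first short. By the mean value theorem, $\xi$ satisfies the assumptions of \eqref{cone} up to time $t$. Since $B(t)$ is empty, $\xi(0)=0$. Hence $\Phi_t$ is injective on $\Omega$.

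\emph{The Jacobian.} Fix a point of $\Omega$ and consider the linearized recursion $\xi^+=\xi+\alpha\Delta(h\xi)$, with $\xi(0)$ supported on $B$. By \eqref{cone}, every $D\Phi_s$ is invertible.

Let $s<t$ and $k\in B(s)$. Choose $\xi$ so that $D\Phi_s\,\xi(0)$ is the $k$th coordinate vector. Then $\xi_k(s)=1$, the other entries of $\xi(s)$ in $B(s)$ vanish, and \eqref{cone} gives
\begin{equation}\label{mass}
\sum_{j\notin B(s)}|\xi_j(s)|\le1 .
\end{equation}
Define a matrix $M=M(s)$ by $M_{ik}=(\Delta(h\xi))_i(s)$ for $i,k\in B(s)$. The matrix $D\Phi_{s+\alpha}(D\Phi_s)^{-1}$ is block triangular. Its diagonal blocks are the identity on $B\setminus B(s)$ and $I+\alpha M$ on $B(s)$.

Put $\bar h_i=\max\{|h_{i-1}|,|h_i|,|h_{i+1}|\}$. It follows from \eqref{mass} that
\[
M_{ii}\ge2|h_i|-\bar h_i,\qquad |M_{ik}|\le3\bar h_i,\qquad \sum_{i\in B(s)}|M_{ik}|\le6 .
\]
In the last bound, the entry $\xi_k$ contributes at most $4$. The entries outside $B(s)$ contribute at most $2$, since they enter only through off-diagonal entries of $\Delta$. Consequently $|\tr M^p|\le3\cdot6^{p-1}\sum_{i\in B(s)}\bar h_i$, and the power series of the logarithm gives
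\[
\begin{aligned}
\log\det(I+\alpha M)
&\ge\alpha\sum_{i\in B(s)}\Big(2|h_i|-\bar h_i-\frac{9\alpha}{1-6\alpha}\bar h_i\Big)\\
&\ge\alpha\sum_{i\in B(s)}\Big(2|h_i|-\frac{19}{10}\bar h_i\Big)
\ \ge\ \alpha\sum_{i\in B(s)}\Big(\frac{|h_i|}{10}-3g_i^{1/4}\Big).
\end{aligned}
\]
Here the second inequality uses $\alpha\le1/16$. The third uses $|h_{i\pm1}^2-h_i^2|=|f_{i\pm1}^2-f_i^2|\le2g_i^{1/2}$, which implies $\bar h_i\le|h_i|+\sqrt2\,g_i^{1/4}$.

By H\"older's inequality and Lemma~\ref{lem:diss},
$3\int_0^{t_i}g_i^{1/4}\le C(1+t_i)^{7/8}\le\kappa t_i/40+C$.
Summing over $s$, we obtain
\begin{equation}\label{jac}
\log\det D\Phi_t\ge\sum_{i\in B}\Big(\frac1{10}\int_0^{t_i}\big(|h_i|-\tfrac\kappa2\big)+\frac{\kappa t_i}{40}-C\Big).
\end{equation}

\emph{Change of variables.} If $t_i<t$, then $\eta_i(t_i)$ lies in $[\frac\pi2-4\alpha,\frac\pi2]\cup[\frac{3\pi}2,\frac{3\pi}2+4\alpha]$, a set of length $\lambda(t_i):=8\alpha$. If $t_i=t$, it lies in a fixed interval of length $\lambda(t):=2\pi$. By injectivity and \eqref{jac}, the contribution of $\Omega$ to \eqref{volume} is at most
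$\prod_{i\in B}C\lambda(t_i)\exp(-\kappa t_i/40)$.
The sum over all choices of $(t_i)$ is at most $[C(320/\kappa+2\pi)]^{|B|}$. This completes the proof.
\end{proof}

\section{Locality of the winding number by volume expansion}
Theorem~\ref{thm:volume} loses a constant factor for every long edge, so it does not directly bound the tail of a single $\tau_i$. We apply it twice. The first application shows that long edges soon become rare. The second starts at a later time, when they are rare enough for the loss to be harmless.

\subsection{The radius of an edge}
Let $\mu=\sqrt{\kappa/8}$, and fix an integer $\ell_0$ with $2\pi\exp(-\ell_0/5)\le\mu$. Given initial values on $\Z$ and an integer $\ell\ge\ell_0$, extend the values in the window $[i-\ell,i+\ell]$ periodically. We call edge $i$ \emph{decided at radius $\ell$} if the resulting solution has $h_i(s)\ge\mu$ at some time $s\le\ell/10$. Let $R_i\le\infty$ be the least such $\ell$. The event $\{R_i\le\ell\}$ depends only on the window of radius $\ell$.

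Let $T_i$ be the first time at which $h_i\ge2\mu$. By Lemma~\ref{lem:basic}(ii), two solutions that agree initially on the window differ at edge $i$ by at most $\mu$ up to time $\ell/10$. This has two consequences.
\begin{itemize}
\item[(R1)] If $R_i<\infty$, then $\tau_i\le R_i/10$. Moreover, changing initial values outside $[i-R_i,i+R_i]$ changes neither $R_i$ nor $m_i$.
\item[(R2)] If $\ell\ge\ell_0$ and $T_i\le\ell/10$, then $R_i\le\ell$.
\end{itemize}
At times in $[\tau_i,T_i)$ we have $h_i^2<\kappa/2$. For a solution on $\Z_n$ and a time $t\le n$, taking $u=T_i\wedge t$ in \eqref{D} thus gives
\begin{equation}\label{Ttau}
\frac\kappa2(T_i\wedge t)\le\tau_i\wedge t+D_i .
\end{equation}

We will also need initial laws under which a block of edges is likely to be short. For an integer $L\ge0$, let $\nu_L$ be the probability density on $(-\pi,\pi]$ proportional to $\exp(-L|z|)$. Under $\Prob_L$, the values $\eta_j(0)$, $j\in\Z$, are independent, with density $\nu_L$ for $|j|\le L$ and uniform otherwise. Under $\Prob_0$ they are all uniform. Fix $L_0\ge16$ such that
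\begin{equation}\label{nu}
(2L+1)\int_{|z|>\pi/4}\nu_L(z)\,dz\le\frac14\qquad\text{for all }L\ge L_0 .
\end{equation}
For these $L$, the mean of $1-\cos z$ under $\nu_L$ is at most $1/2$, as Lemma~\ref{lem:nondeg} requires.

\begin{lemma}\label{lem:mean}
It holds that $\sum_{\ell\ge0}\Prob_0(R_0>\ell)\le C$.
\end{lemma}
\begin{proof}
Take independent uniform initial values on $\Z_n$, and let $t$ be the last time not exceeding $n$. Put $Z_i=\int_0^{\tau_i\wedge t}(|h_i|-\kappa/2)$. Summing \eqref{volume} over the possible sets of initially long edges gives $\E\exp(\frac1{10}\sum_iZ_i)\le C^n$. By Jensen's inequality and translation invariance, $\E Z_0\le C$.

Since $|h_0|\ge h_0^2$, we have $Z_0\ge\frac\kappa2(\tau_0\wedge t)-D_0$. Lemma~\ref{lem:nondeg} gives $\E D_0\le C$. Hence $\E(\tau_0\wedge t)\le C$, and \eqref{Ttau} gives $\E(T_0\wedge t)\le C$. By (R2),
\[
\sum_{\ell_0\le\ell\le(n-1)/2}\Prob_0(R_0>\ell)\le\sum_{\ell\ge1}\Prob(T_0\wedge t>\ell/10)\le C .
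\]
Let $n\to\infty$.
\end{proof}

\subsection{Stretched exponential tails}
To apply Theorem~\ref{thm:volume} from a positive time, we need to control the conditional density of the long edges at that time.

\begin{lemma}\label{lem:density}
Suppose that $\eta(0)$ has a positive density on $(\R/2\pi\Z)^n$ whose logarithm is $L$-Lipschitz for the $\ell^1$ distance. Then, for any $B\subset\Z_n$ and any time $s$, the conditional density of $\eta_B(s)$ given the other coordinates of $\eta(s)$, all taken modulo $2\pi$, is at most $(3\Lambda)^{|B|}$, where $\Lambda=(1+L+8s)\exp(8s)$.
\end{lemma}
\begin{proof}
The map $\Psi(\eta)=\eta+\alpha\Delta\sin\eta$ is the identity plus a periodic $4\alpha$-Lipschitz map. It is therefore a diffeomorphism of the torus, and its inverse has Lipschitz constant at most $(1-4\alpha)^{-1}\le\exp(8\alpha)$. Moreover,
\[
|\partial_j\log\det D\Psi|\le\alpha\big|((D\Psi)^{-1}\Delta)_{jj}\big|\le8\alpha .
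\]
One step maps a density $\rho$ to $(\rho/\det D\Psi)\circ\Psi^{-1}$. By induction, the density $\rho_s$ at time $s$ has a $\Lambda$-Lipschitz logarithm.

Fix $\eta$ and vary the coordinates in $B$ over a cube of side $1/\Lambda$ centered at $\eta_B$. On this cube, $\rho_s\ge3^{-|B|}\rho_s(\eta)$. The marginal density of the other coordinates is thus at least $(3\Lambda)^{-|B|}\rho_s(\eta)$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $0<\alpha\le1/16$. For every $i\in\Z$ and every integer $\ell\ge1$,
\[
\Prob_L(R_i>\ell)\le C\exp(-c\,\ell^{1/10})
\]
whenever $L=0$ or $L_0\le L\le2\ell$.
\end{theorem}
\begin{proof}
We may assume that $\ell$ is large. Regard the window $[i-\ell,i+\ell]$ as a ring $\Z_n$ with $n=2\ell+1$, and work with the periodic solution. Its initial values are independent, and the nonuniform ones occupy a single arc, possibly empty.

Let $\delta>0$ be a small absolute constant, to be chosen below. By Lemma~\ref{lem:mean} and the divergence of the harmonic series, there is a constant $K_\delta$ and an integer $r$ with
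\begin{equation}\label{r}
\ell^{1/5}\le r\le K_\delta\ell^{1/5},\qquad \Prob_0(R_0>r)\le\delta/r .
\end{equation}
Let $t_0$ and $t$ be the last times not exceeding $r$ and $\ell/10$, respectively. Let $\mathcal B$ be the set of long edges at time $t_0$. We first exclude two unlikely events.

By (R1), $|\mathcal B|$ is at most the number $X$ of initially long edges $j$ with $R_j>r$. The arc contributes at most $1$ to $\E X$, by \eqref{nu}. At most $2r$ further edges lie within distance $r$ of it. Thus $\E X\le\delta n/r+2r+1\le2\delta n/r$ for large $\ell$. Changing one initial value changes $X$ by at most $2r+1$. Proposition~\ref{prop:conc} and Lemma~\ref{lem:nondeg} now give
\begin{equation}\label{rare}
\Prob\Big(|\mathcal B|>\frac{3\delta n}r\Big)\le2\exp\Big(-\frac{c\delta^2n}{r^4}\Big),\qquad
\Prob\big(\max_jD_j>r\big)\le Cn\exp(-c\sqrt r).
\end{equation}
For fixed $\delta$, both bounds are at most $C\exp(-c\ell^{1/10})$.

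Let $\mathcal E$ be the event that $R_i>\ell$ and neither event in \eqref{rare} occurs. On $\mathcal E$, (R2) gives $T_i>t$. By \eqref{Ttau}, $\tau_i\wedge t\ge\kappa t/2-r\ge\kappa t/3>t_0$, so $i\in\mathcal B$. Using \eqref{D}, we find on $\mathcal E$ that
\begin{equation}\label{Zlow}
Z:=\sum_{j\in\mathcal B}\int_{t_0}^{\tau_j\wedge t}\big(|h_j|-\tfrac\kappa2\big)
\ge\sum_{j\in\mathcal B}\Big(\frac\kappa2(\tau_j\wedge t)-D_j-t_0\Big)
\ge\frac{\kappa^2t}6-6\delta n .
\end{equation}

Fix a set $B$ and condition on the edges outside $B$ at time $t_0$. Since $t_0\le r$ and $L\le2r^5$, the constant in Lemma~\ref{lem:density} satisfies $\Lambda\le\exp(Cr)$. That lemma and Theorem~\ref{thm:volume}, applied from time $t_0$, give
\[
\E\big[\exp(Z/10)\,\one\{\mathcal B=B\}\big]\le\exp(C_1r|B|).
\]
There are at most $(n+1)^{3\delta n/r}$ sets with $|B|\le3\delta n/r$, and $\log(n+1)\le Cr$. By \eqref{Zlow} and Markov's inequality,
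\[
\Prob(\mathcal E)\le\exp\big(C_2\delta n-\kappa^2t/60\big).
\]
Only the lower bound on $r$ in \eqref{r} entered $C_1$ and $C_2$, so these constants do not depend on $\delta$. As $n\le21t$ for large $\ell$, a sufficiently small $\delta$ gives $\Prob(\mathcal E)\le\exp(-c\ell)$. Together with \eqref{rare}, this proves the theorem.
\end{proof}

\section{Gaussian law for the basins of attraction}
We return to the ring of $N$ agents. From now on, $\Prob$ refers to independent uniform $\theta_i(0)$, and $N$ exceeds a sufficiently large absolute constant. Any $N-1$ of the edge variables are independent and uniform. Hence an event involving fewer than $N$ consecutive edges has the same probability under $\Prob$ and $\Prob_0$.

Set $\ell=\lceil\log^{11}N\rceil$ and truncate \eqref{Q} as follows:
\[
\tilde Y_i:=\frac{\eta_i(0)}{2\pi}-m_i\one\{R_i\le\ell\},\qquad \tilde Q:=\sum_{i\in\Z_N}\tilde Y_i\in\Z .
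\]
By (R1), $\tilde Y_i$ depends only on the edges within distance $\ell$ of $i$. Both $Y_i$ and $\tilde Y_i$ are bounded by $3/2$, and both are centered because of the symmetry $\eta\mapsto-\eta$. By Theorem~\ref{thm:local}, $\Prob(R_i>\ell)$ decays faster than every power of $N$. Lemma~\ref{lem:basin} therefore gives
\begin{equation}\label{trunc}
|p_N^\alpha(q)-\Prob(\tilde Q=q)|\le N^{-2},\qquad |q|<N/4 .
\end{equation}
Truncating at radius $\lfloor|i|/3\rfloor$ instead shows that $|\E_0[Y_0Y_i]|\le C\exp(-c|i|^{1/10})$ on $\Z$. Consequently
\begin{equation}\label{sigma}
\sigma_\alpha^2:=\sum_{i\in\Z}\E_0[Y_0Y_i]\le C,\qquad
\Var\tilde Q=N\sum_{|i|\le2\ell}\E[\tilde Y_0\tilde Y_i]=\sigma_\alpha^2N+O(1).
\end{equation}

\subsection{Adding one turn}
A central limit theorem would not by itself determine any single basin. For example, it would allow every odd $q$ to have probability zero. We compare neighboring values of $q$ by a local change of the initial state that adds exactly one turn. This use of reversible moves follows R\"ollin and Ross \cite{RR}.

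\begin{lemma}\label{lem:switch}
There are random variables $U,V\in[0,N]$, with common mean $\beta N$ and $\beta\ge c$, such that
\begin{equation}\label{switch}
\E\big[U\one\{\tilde Q=k\}\big]=\E\big[V\one\{\tilde Q=k+1\}\big]\qquad\text{for all }k\in\Z .
\end{equation}
Each of $U$ and $V$ has variance at most $CN$, and deviates from $\beta N$ by more than $\ell^2\sqrt N$ with probability at most $2\exp(-c\ell^2)$.
\end{lemma}
\begin{proof}
On $\Z$, consider the event
\[
\mathcal A:=\{|\eta_a(0)|\le\pi/4\text{ for }|a|\le L\}\cap\{R_a\le|a|-8\text{ for }|a|>L\}.
\]
By \eqref{nu} and Theorem~\ref{thm:local}, we can fix an absolute constant $L\ge L_0$ with $\Prob_L(\mathcal A)\ge1/2$. The density of $\Prob_L$ with respect to $\Prob_0$ is bounded by a constant depending only on $L$. Hence $\Prob_0(\mathcal A)\ge c$.

For $j\in\Z_N$, call the edges $j,\dots,j+7$ the \emph{block} at $j$. Let $A_j$ be the event that
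\[
|\eta_{j+a}(0)|\le\tfrac\pi4\ \ \text{for }|a|\le L,\ a\notin\{0,\dots,7\},
\qquad R_{j+a}\le|a|-8\ \ \text{for }L<|a|\le2\ell .
\]
It depends only on edges within distance $4\ell$ of $j$, and it does not depend on the block. Let $U_j$ indicate that $A_j$ holds and all initial values in the block lie in $[-\pi/4,\pi/4]$. Define $V_j$ in the same way with $[0,\pi/2]$. Put $U=\sum_jU_j$ and $V=\sum_jV_j$. Then $\beta:=\E U_j\ge\Prob_0(\mathcal A)\ge c$.

Let $S_j$ add $a\pi/4$ to $\theta_{j+a}(0)$ for $a=1,\dots,7$. This map preserves $\Prob$. Modulo $2\pi$, it adds $\pi/4$ to each of the eight edges in the block and fixes all other edges. It thus maps $\{U_j=1\}$ onto $\{V_j=1\}$.

On $\{U_j=1\}$, the map $S_j$ changes none of the numbers $m_i\one\{R_i\le\ell\}$. Indeed, if $d(i,j)\le L$, then edge $i$ is initially short in both states, so $m_i=0$. If $L<d(i,j)\le2\ell$, the claim follows from $A_j$ and (R1). If $d(i,j)>2\ell$, the window of radius $\ell$ misses the block. Hence $S_j$ increases $\tilde Q$ by exactly one on $\{U_j=1\}$. Summing over $j$ proves \eqref{switch}.

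For $r\ge L$, deleting the conditions with $|a|>r$ from $A_j$ changes $U_j$ with probability at most $C\exp(-cr^{1/10})$, by Theorem~\ref{thm:local}. The resulting indicator depends only on edges within distance $2r$ of $j$. Taking $r=\lfloor d(j,k)/5\rfloor$ shows that the covariance of $U_j$ and $U_k$ is at most $C\exp(-c\,d(j,k)^{1/10})$ in absolute value. Thus $\Var U\le CN$.

Finally, changing one $\theta_i(0)$ changes $U$ by at most $8\ell+2$, so Proposition~\ref{prop:conc} gives the deviation bound. The same arguments apply to $V$.
\end{proof}

\subsection{The Riemannian gradient descent}
\begin{theorem}\label{thm:main}
There are absolute constants $C,c,N_0>0$ with the following property. Let $0<\alpha\le1/16$ and $N\ge N_0$, and start \eqref{rgd} from independent uniform points. Then the constant in \eqref{sigma} satisfies $c\le\sigma_\alpha^2\le C$, and the following hold.
\begin{itemize}
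\item[(i)] For every integer $q$ with $|q|<N/4$,
\[
\Big|p_N^\alpha(q)-\frac1{\sqrt{2\pi\sigma_\alpha^2N}}\exp\Big(-\frac{q^2}{2\sigma_\alpha^2N}\Big)\Big|\le CN^{-2/3}.
\]
\item[(ii)] For every $a>0$, $\ \sum_{a\le|q|<N/4}p_N^\alpha(q)\le2\exp(-ca^2/N)$.
\item[(iii)] With probability at least $1-N^{-2}$, all edges are short at all times $s\ge C\log^{10}N$.
\end{itemize}
\end{theorem}
\begin{proof}
Multiplying \eqref{switch} by $k$ and summing over $k$ gives $\E[(V-U)\tilde Q]=\beta N$. By the Cauchy--Schwarz inequality, $\beta^2N^2\le CN\Var\tilde Q$. Letting $N\to\infty$ in \eqref{sigma} shows that $\sigma_\alpha^2\ge c$.

Let $G$ be the centered normal density with variance $\sigma_\alpha^2N$, and let $P_k=\Prob(\tilde Q=k)$. Joining indices at distance at most $2\ell+1$ gives a dependency graph for the $\tilde Y_i$. By Proposition~\ref{prop:BE} and \eqref{sigma},
\begin{equation}\label{BE}
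\sup_z\Big|\Prob(\tilde Q\le z)-\int_{-\infty}^zG(y)\,dy\Big|\le C\ell^{10}N^{-1/2}.
\end{equation}
In particular, $P_k\le C\ell^{10}N^{-1/2}$. Lemma~\ref{lem:switch} now yields
\[
\beta N|P_{k+1}-P_k|\le\ell^2\sqrt N(P_k+P_{k+1})+4N\exp(-c\ell^2)\le C\ell^{12}.
\]
With $w=\lceil N^{1/4}\rceil$, it follows that
\[
P_q=\frac1w\Prob(q<\tilde Q\le q+w)+O\Big(\frac{w\ell^{12}}N\Big)=G(q)+O(\ell^{12}N^{-3/4}),
\]
where the second equality uses \eqref{BE} and $|G'|\le C/N$. Together with \eqref{trunc}, this proves (i).

For (ii), put $\hat R_i=R_i$ if $R_i\le N/4$, and $\hat R_i=N$ otherwise. By (R1), $Q$ satisfies the assumption of Proposition~\ref{prop:conc}, as a function of $\theta(0)$, with
\[
b_j=3\sum_i\one\{d(i,j)\le\hat R_i+1\}.
\]
The event in this sum implies $R_i\ge(d(i,j)-1)/2$. Minkowski's inequality and Theorem~\ref{thm:local} therefore give $\E b_j^2\le C$. Since $\E Q=0$, we obtain $\Prob(|Q|\ge a)\le2\exp(-ca^2/N)$, and (ii) follows from Lemma~\ref{lem:basin}.

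Assertion (iii) follows from (R1), Theorem~\ref{thm:local} at a radius of order $\log^{10}N$, and a union bound over the edges.
\end{proof}

\subsection{The gradient flow}\label{sec:flow}
All constants above are independent of the step size, so we can pass to the Kuramoto model.

\begin{theorem}\label{thm:flow}
There is a constant $\sigma_0>0$ such that assertions (i)--(iii) of Theorem~\ref{thm:main} hold with $\alpha=0$, that is, for the flow \eqref{flow} started from independent uniform points.
\end{theorem}
\begin{proof}
Choose $\alpha_k\to0$ such that $\sigma_{\alpha_k}$ converges, and call the limit $\sigma_0>0$. Fix $N\ge N_0$. The iteration \eqref{rgd} is the Euler scheme for \eqref{flow}, so it converges to the flow uniformly on bounded time intervals.

Let $\mathcal S$ be the closed set of states whose edges are all short. By Lemma~\ref{lem:basic}(i), it is invariant under the flow. The initial states for which the event in (iii) occurs for infinitely many $\alpha_k$ have probability at least $1-N^{-2}$. Since $\mathcal S$ is closed, this proves (iii) for the flow.

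In $\mathcal S$, the edges can be represented in $I_0$, and their sum $2\pi q$ is conserved. Every limit point of a gradient flow is an equilibrium. As in Lemma~\ref{lem:basin}, a trajectory in $\mathcal S$ thus converges to a $q$-twisted state with $|q|\le N/4$. Equality forces the trajectory to be that twisted state at all times, which has probability zero. Hence
\begin{equation}\label{total}
\sum_{|q|<N/4}p_N^0(q)\ge1-N^{-2}.
\end{equation}

If the flow converges to a $q$-twisted state with $|q|<N/4$, then at some finite time all edges have representatives in the interior of $I_0$, with sum $2\pi q$. This condition is open, so it also holds for the Euler scheme when $k$ is large. Lemma~\ref{lem:basin} and Fatou's lemma give $p_N^0(q)\le\liminf_kp_N^{\alpha_k}(q)$, which proves (ii). Applying the same inequality to the other values of $q$ and using \eqref{total}, we get $\limsup_kp_N^{\alpha_k}(q)\le p_N^0(q)+N^{-2}$. Assertion (i) follows by letting $k\to\infty$.
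\end{proof}

On the oblique manifold $\mathrm{Ob}(d,r)$ of $d\times r$ matrices with unit columns, which is used in the experiments of \cite{HZD}, the columns evolve independently. For $d\ge3$ the flow reaches consensus almost surely \cite{MTG}. Taking $q=0$ in each column settles the case $d=2$.

\begin{corollary}\label{cor}
Fix $r\ge1$ and $0\le\alpha\le1/16$, and let $\Mcal=\mathrm{Ob}(2,r)$ in \eqref{prob}. From independent uniform initial points, the gradient flow ($\alpha=0$) and RGD with the exponential retraction ($\alpha>0$) reach consensus with probability
\[
(2\pi\sigma_\alpha^2N)^{-r/2}\big(1+O(N^{-1/6})\big)\qquad\text{as }N\to\infty .
\]
\end{corollary}

\begin{remark}
On the circle, the neighborhoods of consensus in \cite{HZD} consist of states in which all agents lie in an open half circle. Such states have probability $N2^{1-N}$. By Corollary~\ref{cor}, they form an exponentially small fraction of the basin of consensus when $0\le\alpha\le1/16$.
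\end{remark}

\section{Conclusion}
We have determined the asymptotic probability that a randomly initialized nearest-neighbor ring reaches consensus over the circle, and have proved the Gaussian law for the basins of its twisted states. The results hold for the gradient flow and for RGD with the exponential retraction and step size at most $1/16$. For RGD the variance is the convergent series \eqref{sigma}, and for the flow it is a limit of such series. We have no closed form for it, and we have not optimized the exponents in the error bounds.

The proof uses the one-dimensional state space and the fact that each agent has two neighbors. It does not cover rings with longer-range coupling, which are also considered in \cite{WSG}, or several communication rounds per iteration. The order $N^{-r/2}$ in Corollary~\ref{cor} is that of the return probability of a random walk on $\Z^r$, the fundamental group of $\mathrm{Ob}(2,r)$. We leave open which other submanifolds obey this rule. For $\mathrm{SO}(3)$ it predicts that the probability of consensus tends to $1/2$.

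\end{document}
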